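# Learning Rate Rewinding Finds the Right Sign from Logarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Gadhikar & Burkholz (2024) showed that Learning Rate Rewinding (LRR) outperforms Iterative Magnitude Pruning (IMP) on a single hidden ReLU neuron, because LRR keeps a sign that dense training has corrected. Their proof needs the dense neuron to converge to the target, and hence about $d$ or more noise-free samples in dimension $d$. We show that the sign is learned from far fewer samples than the function. For a balanced random initialization of norm $\alpha$, the separation sets in at $n\asymp\log d+\alpha^2\sqrt{d\log d}$, and below this order both methods fail. At small initialization this is exponentially smaller than the sample size of dense learning, and we locate the threshold within a factor of two. The logarithmic bound extends to pruning over many rounds and to label noise. With noise, the success probabilities of LRR and IMP tend to $1/2$ and $3/8$.

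## 1 Introduction

Sparse networks are usually obtained by training an overparameterized network and removing its smallest weights. IMP (Frankle & Carbin, 2019) resets the remaining weights to their initial values after each pruning step. LRR (Renda et al., 2020) keeps their trained values and tends to perform better.

Gadhikar & Burkholz (2024, Theorem 2.3) explain this gap for a neuron $a\phi(w^\top x)$ that learns $\phi(x_1)$ from noise-free Gaussian data. If $a(0)>0$ and $w_1(0)<0$, dense training flips $w_1$. LRR keeps the flip and succeeds, whereas IMP undoes it and fails. In the other cases LRR is no worse.

Their theorem names no sample size. Its proof averages over the data distribution and shows that the dense neuron converges to the target. This route is closed when $n\le d-2$, because $w$ stays in the span of $w(0)$ and the samples. It therefore only covers situations in which the task is solved before anything is pruned. We ask what dense training passes on when it cannot solve the task.

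**Contributions.**

- We prove the separation from $O(\log d+\alpha^2\sqrt{d\log d})$ samples for the original protocol: train to convergence, prune once, retrain. We give a matching lower bound for this protocol.
- We analyze LRR over many rounds, where every mask depends on the data. At small initialization, $O(\log d)$ samples suffice if one weight is removed per round. They also suffice for the usual geometric schedules if intermediate rounds stop at a fixed tolerance.
- We treat label noise, which the dense neuron overfits. LRR still succeeds from $O(\log d)$ samples, an order that no algorithm can improve. Noise also allows IMP to repair half of its wrong inner signs.

### 1.1 Related Work

**Signs in sparse training.** Zhou et al. (2019) observed that signs carry much of the information in a lottery ticket. Gadhikar et al. (2025) continue the single neuron analysis with a reparameterization that can flip the outer weight. They do not quantify the data that dense training needs to flip the inner one.

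**Single neuron dynamics.** Training a monotone neuron on realizable data moves it closer to every interpolator (Kakade et al., 2011; Yehudai & Shamir, 2020; Vardi & Shamir, 2021). Azulay et al. (2021) describe linear and leaky ReLU neurons with a trainable outer weight by a time-warped mirror flow. Our Lemma 2.2 combines these two ideas. Training on orthogonal or nearly orthogonal inputs is studied by Boursier et al. (2022), Dana et al. (2025) and Lai et al. (2026), without pruning.

**Sparse recovery.** Logarithmic dependence on $d$ is known for ReLU regression when sparsity is enforced during training (Soltanolkotabi, 2017). Vural & Erdogdu (2024) prune by gradients at a designed initialization. For linear models, Wang & Leng (2016) screen variables with the minimum norm interpolator, and we borrow their use of rotational symmetry. Elesedy et al. (2020) analyze linear IMP when the signal is orthogonal to the null space of the design, which excludes Gaussian designs with $n<d$. In our setting the dense phase is nonconvex and unregularized, and the neuron can switch off on the samples it should fit.

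## 2 Sample Complexity for a Single Hidden Neuron Network

**Intuition.** When $n\ll d$, the trained vector $w$ has cosine at most about $\sqrt{n/d}$ with the target direction $e_1$. The rest of $w$ is spread evenly over $d-1$ coordinates, each of relative size at most about $\sqrt{2\log d/d}$. A weak alignment can therefore make $w_1$ positive and the largest weight. The main work is to prove that this alignment arises and survives repeated pruning.

**Problem set-up.** Let $\phi(t)=\max\{t,0\}$. The matrix $X\in\mathbb R^{n\times d}$ has independent standard Gaussian entries and first column $\xi$. The labels are $y=\phi(\xi)+\zeta$, with independent noise $\zeta\sim\mathcal N(0,\sigma^2I)$. Input covariance $I/d$, as in Gadhikar & Burkholz (2024), only changes the units of time and noise. We write
$$u=Xw,\qquad f=a\phi(u),\qquad r=y-f,\qquad \mathcal L=\frac{\|r\|^2}{2n},\qquad \mathcal L_0=\frac{\|y\|^2}{2n}.$$
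The initialization is balanced and independent of the data. The vector $w(0)$ is uniform on the sphere of radius $\alpha$, and $a(0)=\pm\alpha$ has an independent fair sign. As in the original theorem, $0<\alpha^2\le2$.

Training on a mask $S\subseteq[d]$ is the gradient flow of $\mathcal L$, with the Clarke subdifferential at kinks. For almost every time,
$$\dot w=ag,\qquad \dot a=\langle w,g\rangle,\qquad g=\tfrac1nX_S^\top(\chi r).\tag{1}$$
Here $X_S$ keeps the columns in $S$, the product $\chi r$ is entrywise, and $\chi_i\in[0,1]$ equals $1$ if $u_i>0$ and $0$ if $u_i<0$. Put
$$\ell=\frac1n\sum_i\chi_ir_i^2,\qquad \ell_+=\frac1n\sum_{i:\,u_i>0}r_i^2\le\ell .$$

A *converged* round returns the limit of the trajectory, or any accumulation point if there are several. All trajectories whose end points we use are shown to be bounded. A round *with tolerance $\tau$* stops as soon as $\ell_+\le\tau^2$, and is otherwise run to convergence.

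**LRR and IMP.** A schedule is a sequence $d=k_0>k_1>\dots>k_R=1$. After training with $k_j$ inputs, the $k_{j+1}$ inner weights of largest magnitude are kept. LRR continues from the current parameters, and IMP restarts from the masked initial ones. The last round is always converged. The schedule is *one-shot* if $R=1$, and *gradual* if $k_{j+1}\ge k_j/2$ for all $j$. The customary rate of 20% per round is gradual.

Solutions of (1) need not be unique. For one-shot pruning we assume that the solution is selected in a way that commutes with orthogonal changes of the input coordinates, as gradient descent does. Parts (b)–(d) of Theorem 2.4 hold for every solution.

Throughout,
$$q=\min\{1,n/d\},\qquad \kappa=\sqrt{2\log d/d},\qquad n^*=2\log d+\alpha^2\sqrt{2d\log d}=d(\kappa^2+\alpha^2\kappa).$$

### 2.1 Training the pruned neuron ($d=1$)

Masking destroys balancedness, so we first extend Theorem 2.1 of Gadhikar & Burkholz (2024) to unbalanced parameters. Let
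$$A_\pm=\frac1n\sum_{\pm\xi_i>0}\xi_i^2,\qquad B_\pm=\frac1n\sum_{\pm\xi_i>0}\xi_iy_i .$$
A run *succeeds* if it returns the least squares fit $(B_+/A_+)\phi(x_1)$. For $\sigma=0$ this is exactly the target.

**Theorem 2.1.** *Let $S=\{1\}$, $A_\pm>0$, $B_+>0$ and $0<|w_1(0)|\le|a(0)|$. Training succeeds if and only if $a(0)>0$ and one of the following holds:*

1. *$w_1(0)>0$;*
2. *$B_->0$ and $|w_1(0)|<a(0)$.*

Without noise $B_-=0$, so the second case does not occur.

### 2.2 Training and pruning an overparameterized neuron ($d>1$)

Our main tool is a potential that grows during training and is unaffected by pruning.

**Lemma 2.2.** *Let $a>0$, and let $v$ be supported on the mask with $Xv=y$ or $\phi(Xv)=y$. Then $H_v=\langle w,v\rangle-a^3/3$ satisfies $\dot H_v\ge a\ell$. The trajectory is bounded, and a converged round ends with $\ell_+=0$. Pruning outside the support of $v$ leaves $H_v$ unchanged.*

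We use it to obtain the weak alignment.

**Lemma 2.3.** *There are absolute constants $c,\alpha_0>0$, and for each $\delta>0$ a constant $C$, with the following property. Let $\sigma=0$, $a(0)>0$, $d\ge C$ and $n\ge Cn^*$. Assume that $\alpha\le\alpha_0$ or $n\le d/C$. With probability at least $1-\delta$, the converged dense round ends with*
$$w_1\ge c\min\{\sqrt q,\ q/\alpha^2\}\,\|w\|>0.$$

**Theorem 2.4 (main result).** *Let $\sigma=0$, $\delta>0$ and $0<\tau\le\tau_0$, where $\tau_0$ is an absolute constant. There is $C=C(\delta,\tau)$ such that, in each setting of the table, the following hold with probability at least $1-\delta$.*

1. *If $a(0)>0$, LRR returns exactly the target.*
2. *If $a(0)>0$ and $w_1(0)<0$, IMP ends with a positive objective and a mean squared test error above $1/3$.*
3. *If $a(0)<0$, both methods end with objective $\mathcal L_0$.*

| | Schedule | Rounds before the last | Samples | Further conditions |
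|---|---|---|---|---|
| (a) | one-shot | converged | $n\ge Cn^*$ | $d\ge C$; $\alpha\le\alpha_0$ or $n\le d/C$ |
| (b) | one weight per round | converged | $n\ge C\log d$ | $d\ge C$; $\alpha\le d^{-1/4}$ |
| (c) | gradual | tolerance $\tau$ | $n\ge C\log d$ | $d\ge C$; $\alpha\le d^{-1/4}$ |
| (c′) | gradual | converged | $n\ge C\sqrt{d\log d}$ | $d\ge C$; $\alpha\le d^{-1/4}$ |
| (d) | any | converged | $n\ge Cd$ | $d\ge2$ |

In particular, LRR is strictly better than IMP when $a(0)>0>w_1(0)$ and no worse otherwise. Setting (d) is the original theorem with an explicit sample size. Its proof also covers every fixed initial direction other than $-e_1$, with $C$ depending on the angle. The other settings include sample sizes $n=o(d)$, for which the dense solution is asymptotically orthogonal to the target.

### 2.3 Sharpness and label noise

Both terms of $n^*$ are necessary.

**Theorem 2.5.** *Let $\sigma=0$, $a(0)>0$, $d\to\infty$ and $n\le n^*/100$. With probability tending to one, one-shot pruning removes the relevant input, so both methods fail.*

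For small initializations we obtain explicit constants and can allow noise.

**Theorem 2.6.** *Consider one-shot pruning with converged rounds. Let $n\to\infty$, $n=o(\sqrt d)$ and $\alpha\to0$, and fix $\varepsilon>0$.*

1. *Let $\sigma=0$. If $n\ge(4+\varepsilon)n^*$, the success probabilities of LRR and IMP tend to $1/2$ and $1/4$. If $n\le(2-\varepsilon)n^*$, both tend to $0$.*
2. *Fix $0<\sigma\le2$. There is $C_\sigma$ such that for $n\ge C_\sigma n^*$ they tend to $1/2$ and $3/8$.*

For $\alpha\le d^{-1/4}$, the noise-free threshold thus lies between $4\log d$ and $8\log d$, to leading order. The value $3/8$ comes from the second case of Theorem 2.1, which cannot occur for balanced parameters.

With noise, the order $\log d$ is optimal among all algorithms. Indeed, if the relevant index is uniformly random, then given $X$ each label carries at most $\frac12\log(1+1/(2\sigma^2))$ nats about it. Fano's inequality forces $n=\Omega_\sigma(\log d)$ for any constant success probability.

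## 3 Conclusions

In the single neuron model, the advantage of LRR does not require a dense network that generalizes. A nearly orthogonal dense solution already holds the correct mask and sign, and the initialization scale determines how many samples this takes.

Two cases remain open. For $\alpha>\alpha_0$, our one-shot guarantee omits the window $d/C<n<Cd$. For gradual schedules with fully converged rounds, we reach $\sqrt{d\log d}$ samples and do not know whether $\log d$ suffice. We make no claims about wider or deeper networks.

## A Appendix

### A.1 Preliminaries

Write $z=aw$, $\mathcal E=\mathcal L_0-\mathcal L$ and $m=\max\{\alpha,q^{1/4}\}$, so that $q/m^2=\min\{\sqrt q,q/\alpha^2\}$. Let $P$ be the projection onto the row space of $X$. "With high probability" means with probability tending to one as $\min\{n,d\}\to\infty$.

**Identities.** By (1), $a^2-\|w\|^2$ is constant within a round (Du et al., 2018). Masking increases it, so $\|w\|\le|a|$ always, with equality in the dense round. Since $\dot u_i=0$ almost everywhere on $\{u_i=0\}$, the chain rule gives $\dot{\mathcal E}=\dot a^2+\|\dot w\|^2$. Hence
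$$2\dot a^2\le\dot{\mathcal E}\le2a^2\,\frac{\|X_S\|^2}{n}\,\ell.\tag{2}$$
In particular $r$ and $g$ are bounded within a round. As $|\dot a|\le|a|\|g\|$, the weight $a$ cannot reach zero in finite time.

Let $\beta=\frac1n\int a\chi r\,dt$ and $G=\int a\ell\,dt$, integrated over all rounds so far. Under LRR,
$$w_j=w_j(0)+(X^\top\beta)_j\quad\text{for every unpruned }j.\tag{3}$$

**Standard facts** (see Vershynin, 2018).

- **(F1)** For $N\ge k$, the singular values of an $N\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$.
- **(F2)** For a class of sets of VC dimension $V$ and $n\ge CV/\epsilon^2$, all empirical frequencies are within $\epsilon$ of their means with probability at least $1-e^{-c\epsilon^2n}$. Here $c,C$ are absolute. Boolean combinations of a bounded number of half-spaces in $\mathbb R^k$ have $V=O(k)$.
- **(F3)** A uniform unit vector in $\mathbb R^d$ has largest absolute coordinate $(1+o(1))\kappa$ in probability. Its projection onto a fixed $k$-dimensional subspace has squared norm $(1+o(1))k/d$ in probability as $k\to\infty$.

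**Symmetry.** An orthogonal map fixing $e_1$, applied to the inputs and to $w(0)$, preserves their law and the labels. So at the end of the dense round of a one-shot run, $w_\perp=(w_2,\dots,w_d)$ has a rotation invariant law. By (F3), with probability tending to one as $d\to\infty$,
$$\max_{j\ge2}|w_j|=(1+o(1))\,\kappa\,\|w_\perp\|.\tag{4}$$

### A.2 Proofs: One-Dimensional Input

**Proof of Theorem 2.1.** If $a(0)<0$, the network stays nonpositive and fails. Let $a(0)>0$. While $\pm w>0$,
$$\dot w=a(B_\pm-A_\pm z),\qquad \dot z=(a^2+w^2)(B_\pm-A_\pm z).$$
If $w(0)>0$, then $z$ moves monotonically towards $B_+/A_+>0$. It converges to this value because $a^2+w^2\ge2z$ stays bounded below.

Now let $w(0)<0$. If $|w(0)|=a(0)$, then $|w|=a>0$ at all finite times. If $B_-\le0$, then $\dot w\le-A_-a^2w$. In either case $w$ stays negative, so the network vanishes on $x_1>0$ and fails.

Otherwise $B_->0$ and $\Delta=a^2-w^2>0$. Then $\dot w\ge\sqrt\Delta\,B_-$ while $w<0$, so $w$ reaches zero in finite time. At zero, the Clarke subdifferential only permits velocities between $aB_-$ and $aB_+$, all of which are positive. So $w$ becomes positive, and the first case applies. ∎

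### A.3 Proofs: The Dense Round

**Proof of Lemma 2.2.** Since $\chi_if_i=f_i$, equation (1) gives
$$\dot H_v=\frac an\sum_i\chi_ir_i\big((Xv)_i-f_i\big).$$
If $(Xv)_i=y_i$, the summand is $\chi_ir_i^2$. Otherwise $(Xv)_i<0=y_i$ and $r_i=-f_i\le0$, so it is at least $\chi_ir_i^2$. Thus $\dot H_v\ge a\ell$.

As $H_v\le a\|v\|-a^3/3$, both $a$ and $\int a\ell$ are bounded. The function $a\sum_i\min\{1,\phi(u_i)\}r_i^2$ is then Lipschitz and integrable in time, so it tends to zero. At an accumulation point, either $a=0=w$, or $r_i=0$ whenever $u_i>0$. In both cases $\ell_+=0$. Finally, pruning outside the support of $v$ changes neither $a$ nor $\langle w,v\rangle$. ∎

We record three consequences for $a(0)>0$.

**The relevant weight.** For $\sigma=0$ take $v=e_1$. As long as LRR has not pruned input 1,
$$w_1\ge w_1(0)+G+\frac{a^3-\alpha^3}3,\qquad a\le3.\tag{5}$$
The second bound follows from $a-a^3/3\ge-\alpha-\alpha^3/3$.

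**Distance to an interpolator.** In the dense round put $p=Pw$, so that $w-p$ is constant. Let $v$ be as in Lemma 2.2 and lie in the row space. For $t\ge T$, convexity of $s\mapsto s^{3/2}$ gives
$$\langle p(t)-p(T),v\rangle\ge\frac{a(t)^3-a(T)^3}{3}\ge\frac{a(T)}2\big(\|p(t)\|^2-\|p(T)\|^2\big).$$
Rearranging, and then taking $T=0$, we get
$$\|a(T)p(t)-v\|\le\|a(T)p(T)-v\|,\qquad \|w-w(0)\|\le2\|p(0)\|+\frac{2\|v\|}\alpha.\tag{6}$$

**Few samples.** Let $n\to\infty$ and $q\to0$, with $\sigma$ fixed. By (F1), $XX^\top=d(I+E)$ with $\|E\|=O(\sqrt q)$. For $\gamma=d\beta$,
$$u=u(0)+\gamma+E\gamma,\qquad \dot u=\frac aq(I+E)(\chi r).\tag{7}$$
With high probability, uniformly over the dense round,
$$\|r\|=O(\sqrt n),\quad a=O(m),\quad \|w-w(0)\|=O(\sqrt q/m),\quad \|\gamma\|=O(\sqrt n/m).\tag{8}$$
The first bound holds because the loss decreases. For the second, take $v=X^\top(XX^\top)^{-1}y$, which has norm $O(\sqrt q)$. Lemma 2.2 gives $a^3\le\alpha^3+3\|v\|(a+\alpha)$, so $a=O(m)$. The third follows from (6) and (F3) if $m=\alpha$, and from $\|w-w(0)\|\le a+\alpha$ otherwise. The fourth follows from $\|w-w(0)\|^2=\gamma^\top(I+E)\gamma/d$.

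The next lemma shows that the neuron fits a constant share of the labels, whatever the ratio $n/d$ and however small $\alpha$ is.

**Lemma A.1.** *There are absolute constants $c_0,\alpha_0>0$ such that the following holds with high probability for $\sigma=0$ and $a(0)=\alpha\le\alpha_0$. There is a finite time $t_2$ in the dense round with*
$$\ell_+\ge c_0\ \text{ on }[0,t_2),\qquad \mathcal E(t_2)\ge c_0,\qquad G(t_2)\ge c_0\,q/m.$$

*Proof.* Put $\lambda=q^{-1/2}$ and $h=Xw(0)/\alpha$. Given $w(0)$, the pairs $(\xi_i,h_i)$ are independent Gaussian pairs with unit variances and correlation $w_1(0)/\alpha$, which tends to zero in probability. By (F1) and the law of large numbers, with high probability:

- $\|X\|^2\le9n\lambda^2$;
- if $d\ge100n$, then $\|XX^\top-dI\|\le5n\lambda\le d/2$;
- $\|y\|^2\le n$, $\|h\|^2\le2n$ and $\langle y,\phi(h)\rangle\ge n/8$;
- the set $B=\{i:y_i\ge1,\ h_i\ge1\}$ has at least $n/50$ elements.

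For small $\alpha_0$ this gives $\alpha^2/10\le\mathcal E(0)\le2\alpha^2$. Hence $\|r\|\le\sqrt n$ and $\|g\|\le3\lambda$ at all times.

*Step 1: initial progress.* We find a time $t_1$ and an absolute constant $c_2\in(0,1)$ such that $a\le2\alpha$ on $[0,t_1]$ and
$$\mathcal E(t_1)\ge c_2\min\{\lambda a(t_1)^2,1\}.\tag{9}$$
If $d<100n$, then $\lambda<10$ and $t_1=0$ works. Otherwise take $t_1=c_1\min\{1/\lambda,\,1/(\alpha\lambda)^2\}$ with a small absolute $c_1$. On $[0,t_1]$ we have $\alpha/2\le a\le2\alpha$ and $\int\|\dot\beta\|\le2\alpha t_1/\sqrt n$.

Let $\bar f_i=\sup_{t\le t_1}f_i(t)$. From $u=\alpha h+XX^\top\beta$ and Minkowski's inequality,
$$\|\bar f\|\le(3\alpha^2+36c_1)\sqrt n,\qquad \|(XX^\top-dI)\beta(t)\|\le10c_1\alpha\sqrt n\quad(t\le t_1).$$
For small $c_1$ and $\alpha_0$, at each $t\le t_1$ at least $n/100$ indices $i\in B$ therefore satisfy both $\bar f_i\le1/2$ and $|((XX^\top-dI)\beta(t))_i|<\alpha$. For these indices $r_i\ge1/2$ throughout $[0,t_1]$. Hence $\beta_i(t)\ge0$ and $u_i(t)>0$.

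It follows that $\ell_+\ge1/400$ and $\|g\|^2\ge\lambda^2\ell_+/2$. So $\dot{\mathcal E}\ge a^2\|g\|^2\ge\alpha^2\lambda^2/3200$, and integration gives (9).

*Step 2: growth.* Let $s=a^2$ and $s_*=c_2/(18\lambda)$. If $s(t_1)\ge s_*$, put $t_2=t_1$, so that $\mathcal E(t_2)\ge c_2^2/18$.

Otherwise we track $\rho=\mathcal E/s$, in analogy with the normalized margin of Lyu & Li (2020). By (9), $\rho(t_1)\ge c_2\lambda$. The identity $a\dot a=\mathcal E-\|f\|^2/(2n)$ gives
$$\frac{\dot s}{2s}\ge\rho-\frac92\lambda^2s .$$
While $s\le s_*$ and $\rho\ge c_2\lambda/2$, the right side is at least $c_2\lambda/4$. During this time (2) yields
$$\dot\rho\ge\frac{\dot s}s\Big(\frac{\dot s}{2s}-\rho\Big)\ge-\frac92\lambda^2\dot s,$$
so in fact $\rho\ge3c_2\lambda/4$. Thus $s$ reaches $s_*$ at a finite time $t_2$, with $\mathcal E(t_2)\ge c_2^2/24$. On $[t_1,t_2]$, Cauchy–Schwarz gives $3\lambda\sqrt{\ell_+}\ge\dot a/a\ge c_2\lambda/4$, which bounds $\ell_+$ from below.

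*Step 3: the bound on $G$.* Decrease $\alpha_0$ until $\mathcal E(0)\le c_2^2/48$. On $[0,t_2]$ we have $a\le2m$, so (2) gives
$$c_2^2/48\le\mathcal E(t_2)-\mathcal E(0)\le36\,m\lambda^2\,G(t_2).\qquad∎$$

**Proof of Lemma 2.3.** Increasing $C$ makes $n$, $d$ and $q/(m^2\kappa)$ as large as we wish. By (F3) we may assume
$$\|w(0)\|_\infty\le2\kappa\alpha,\qquad \|p(0)\|^2\le2q\alpha^2.\tag{10}$$

**Case $\alpha\le\alpha_0$.** Decrease $\alpha_0$ so that $\alpha_0^3\le c_0/4$. Lemma A.1 gives $G\ge c_0q/m$, and (10) gives $|w_1(0)|\le c_0q/(4m)$. Since $m\le1$,
$$\frac{a^3-\alpha^3}{3}\ge\frac\alpha2(a^2-\alpha^2)\ge-\frac\alpha2\|p(0)\|^2\ge-\frac{c_0q}{4m}.$$
By (5), $w_1\ge c_0q/(2m)$. If $a\le2m$, this gives $w_1/a\ge c_0q/(4m^2)$. If $a>2m$, then (5) gives $w_1\ge7a^3/24$, so $w_1/a\ge m^2\ge q/m^2$.

**Case $\alpha_0<\alpha\le\sqrt2$.** Here $n\le d/C$, so it suffices to consider sequences with $n\to\infty$ and $q\to0$. By (8), $a=\alpha+o(1)$ uniformly in time. Put $U=\alpha u$ and $s=\alpha^2$. Define $U_i^*=y_i$ if $U_i(0)>0$, and $U_i^*=U_i(0)$ otherwise.

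*Step 1: the trajectory comes close to $U^*$.* In the time variable $\int(\alpha a/q)\,dt$, equations (7) and (8) become
$$U'=\chi(y-U)+\omega,\qquad \sup\|\omega\|=o(\sqrt n).$$
Fix $T$ and put $\Omega_i=\int_0^T|\omega_i|$, so that $\|\Omega\|=o(\sqrt n)$. If $\min\{|U_i(0)|,|\xi_i|\}>\Omega_i$, then
$$|U_i(T)-U_i^*|\le e^{-T}|U_i(0)-y_i|+\Omega_i .$$
There are three cases to check.

- If $U_i(0)<0$, the sample stays inactive.
- If $U_i(0)>0$ and $y_i>0$, it stays active and obeys a linear equation.
- If $U_i(0)>0$ and $y_i=0$, the drift $-\phi(U_i)$ is nonincreasing in $U_i$. So $U_i$ stays within $\Omega_i$ of the unperturbed solution.

The remaining samples number $o(n)$. Indeed, for fixed $\eta>0$ only $o(n)$ samples have $\Omega_i>\eta$, and only $O(\eta n)$ have $\min\{|U_i(0)|,|\xi_i|\}\le\eta$. The drift always points towards $y_i$, so these samples obey $|U_i(T)-U_i^*|\le2|U_i(0)-y_i|+\Omega_i$. By Cauchy–Schwarz and bounded empirical fourth moments, they contribute $o(n)$ to $\|U(T)-U^*\|^2$.

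Letting $T\to\infty$ slowly, we obtain $\|U(T)-U^*\|=o(\sqrt n)$.

*Step 2: later training cannot erase the alignment.* Now let $U$ denote the value at the end of the round. On the row space, $X/\sqrt d$ is an isometry up to a factor $1+o(1)$. So (6), with $Xv=y$, gives
$$\|U-y\|^2\le\|U^*-y\|^2+o(n).$$
For $\xi_i<0$ we have $r_i\le0$, so $\gamma_i$ never increases. By (7), $U_i\le U_i^*\le0$ on these samples, up to an error vector of norm $o(\sqrt n)$. Their contribution to $\|U-y\|^2$ is thus at least their contribution to $\|U^*-y\|^2$, up to $o(n)$. The law of large numbers gives
$$\frac1n\sum_{\xi_i<0}U_i\xi_i\ge\frac s{2\pi}-o(1),\qquad \frac1n\sum_{\xi_i>0}(U_i-y_i)^2\le\frac14\Big(1+s^2+\frac{4s}\pi\Big)+o(1).$$

At time $T$ we have $\|r\|^2=n/4+o(n)$. The loss decreases, so at the end $\sum_{u_i\le0}y_i^2\le n/4+o(n)$. Active samples have $U_i=(1+o(1))y_i$ by Lemma 2.2. We write $U_iy_i=y_i^2+(U_i-y_i)y_i$ and apply Cauchy–Schwarz on the inactive samples with $\xi_i>0$. This yields
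$$\frac{\langle U,\xi\rangle}n\ge\frac12+\frac s{2\pi}-\frac14\sqrt{1+s^2+\frac{4s}\pi}-o(1).$$
The function of $s$ on the right is concave and exceeds $0.13$ at $s=0$ and $s=2$, hence on $[0,2]$. Since $\langle U(0),\xi\rangle=o(n)$, equations (3) and (7) give
$$w_1-w_1(0)=\langle\xi,\gamma\rangle/d\ge q/(8\alpha).$$
With (10), we conclude that $w_1/a\ge q/(10\alpha^2)$. ∎

### A.4 Proofs: LRR Versus IMP

**Proof of Theorem 2.4.** Claims 2 and 3 do not depend on the masks.

**Claim 3.** If $a\le0$, then $f\le0\le y$ and $a\dot a=\langle r,f\rangle/n\le-\|f\|^2/n$. The trajectory is bounded, and $\|f\|^2$ is Lipschitz and integrable. So $f\to0$ in the last round of either method.

**Claim 2.** With probability close to one, $\xi$ has at least two positive entries and one negative entry. If IMP ends on input 1, the proof of Theorem 2.1 shows that its network vanishes on $x_1>0$. Its objective is then at least $\mathcal L_0$ and its test error at least $1/2$.

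Suppose it ends on $j\ne1$. Almost surely $y$ is not a multiple of $\phi(\pm Xe_j)$, so the objective is positive. The test error is at least $\operatorname{Var}\phi(x_1)=\frac12-\frac1{2\pi}>\frac13$.

**Claim 1.** Let $a(0)>0$. By Theorem 2.1, it suffices to show that input 1 reaches the last round with $w_1>0$.

**Setting (a).** For large $C$, Lemma 2.3 gives $w_1>2\kappa\|w\|$. By (4), $w_1$ is the largest weight.

**Common estimates for (b), (c) and (c′).** Choose $\tau_0\le1/100$ with $\tau_0^2<c_0$. The dense round then lasts at least until the time $t_2$ of Lemma A.1. From then on $G\ge c_0q^{3/4}$. Since $\alpha\le d^{-1/4}$, both $\alpha^3$ and $\|w(0)\|_\infty\le2\kappa\alpha$ are at most $G/8$ for large $C$. As long as input 1 is present, (5) yields
$$w_1\ge G/2+a^3/3.\tag{11}$$
In particular $a\ge w_1\ge G(t_2)/2$. As $G$ is bounded, rounds with a tolerance end in finite time. By lower semicontinuity, they end with $\ell_+\le\tau^2$.

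We need two estimates that hold for all masks simultaneously. First, (F1) with $t=2\sqrt{k\log d}$ and a union bound give, with high probability,
$$\|X_S\|^2\le n\Lambda_k\quad\text{for all $k$ and all }|S|=k,\qquad \Lambda_k=2+\frac{18k\log d}n.\tag{12}$$
Second, suppose $n\ge C_0K\log d$ for a large absolute $C_0$. With high probability, for all masks $S\ni1$ with $|S|\le K$ and all parameters with $a,w_1>0$,
$$\ell_+\ge10^{-3}\|z-e_1\|^2.\tag{13}$$
To see this, consider the set where $z^\top x>0$, $x_1>0$ and $|(z-e_1)^\top x|\ge\|z-e_1\|/10$. Its Gaussian measure is at least $1/4-0.08$. By (F2) and a union bound over masks, every such set contains at least $n/10$ samples. On these samples $r_i=(X(e_1-z))_i$, which proves (13).

By (11) and (13), a round with at most $K$ inputs ends with $\|z-e_1\|<1/2$. Then $w_1$ is the largest weight and survives. It remains to choose $K$ and to protect input 1 in rounds with $k>K$ inputs. We do so by induction over the rounds.

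**Setting (b).** At the end of a round, every sample has $f_i=y_i$ or $f_i=0$. Removing weight $j$ changes $f_i$ by at most $|aw_jX_{ij}|$. Outputs and labels are nonnegative, so in both cases $r_i^2$ increases by at most $(aw_jX_{ij})^2$. Using $a\le3$ and $\Lambda_1\le3$, the loss increases by at most $14w_j^2$.

The squares of all removed weights sum to $a^2-\|w\|^2\le a^2$. At the end of a round with $k$ inputs, Lemma A.1 therefore gives
$$c_0-14a^2\le\mathcal E=\frac{\|f\|^2}{2n}\le\frac{\Lambda_ka^4}2 .$$
Hence $a^4\ge9c_3/\Lambda_k$ for an absolute $c_3>0$. By (11),
$$\frac{w_1^2}{\|w\|^2}\ge\frac{a^4}9\ge\frac{c_3}{\Lambda_k}>\frac1k$$
whenever $k>K:=\lceil4/c_3\rceil$ and $n\ge36\log d/c_3$. So $w_1$ is not a smallest weight.

**Setting (c).** While a round runs, $\ell>\tau^2$. Hence
$$\sqrt n\,\|\beta\|\le\int a\sqrt\ell\le G/\tau .$$
By (3) and (11), any $j$ with $|w_j|\ge w_1$ has $|(X^\top\beta)_j|\ge G/4$. Let $N=\lceil64/\tau^2\rceil$, and take $C$ so large that $\Lambda_N\le3$. If $N$ such indices existed, (12) would give
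$$NG^2/16\le3n\|\beta\|^2\le3G^2/\tau^2,$$
which is false. So input 1 survives every step that keeps at least $N$ weights. All other steps start from fewer than $K:=2N$ inputs.

**Setting (c′).** By (11),
$$w_1/a\ge G/(2a)+a^2/3\ge G^{2/3}/3\ge c_4\sqrt q$$
for an absolute $c_4>0$. At most $N=\lceil1/(c_4^2q)\rceil$ weights, including $w_1$, have magnitude at least $w_1$. Take $K=2N$ as before. The requirement $n\ge C_0K\log d$ follows from $n\ge C\sqrt{d\log d}$.

**Setting (d).** Let $\theta$ be the angle between $w$ and $e_1$. Choose $\theta_0\in(\pi/2,\pi)$, depending only on $\delta$, such that $\theta(0)\le\theta_0$ with probability at least $1-\delta/4$.

Fix $\eta>0$, and write $\mathbb E_n$ and $\mathbb P_n$ for averages over the samples. For $n\ge C(\eta,\delta)d$, with probability at least $1-\delta/4$, every intersection $A$ of at most two open or closed half-spaces satisfies
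$$\big\|\mathbb E_n[\mathbf 1_Axx^\top]-\mathbb E[\mathbf 1_Axx^\top]\big\|\le\eta.\tag{14}$$
Indeed, for a unit vector $b$,
$$\mathbb E_n[\mathbf 1_A(b^\top x)^2]\ge\int_0^M\mathbb P_n\big(A\cap\{(b^\top x)^2>t\}\big)\,dt\ge\mathbb E[\mathbf 1_A(b^\top x)^2]-\eta/2 .$$
Here we first choose $M$ large and then apply (F2) with $\epsilon=\eta/(4M)$. The same bound holds for the complement of $A$. By (F1), $\mathbb E_n(b^\top x)^2\le1+\eta/2$, which gives the reverse inequality.

The weights $\chi_i$ lie between the indicators of an open and a closed half-space. So (14) and $a\le3$ imply $\|g-\bar g\|\le10\eta$, where the Gaussian mean is (Tian, 2017)
$$\bar g=\frac{(\pi-\theta)e_1+\sin\theta\,w/\|w\|}{2\pi}-\frac z2 .$$
In the dense round this gives
$$\frac{d}{dt}\cos\theta\ge\frac{(\pi-\theta)\sin^2\theta}{2\pi}-10\eta,\qquad \frac{\dot a}a\ge\psi(\theta)-\frac{a^2}2-10\eta .$$
The function $\psi(\theta)=((\pi-\theta)\cos\theta+\sin\theta)/(2\pi)$ is positive and decreasing on $[0,\pi)$. For $\eta$ small in terms of $\theta_0$, we obtain $\theta\le\theta_0$ and $a^2\ge\min\{\alpha^2,\psi(\theta_0)\}$ at all times.

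The round ends with $\ell_+=0$. So $z-e_1$ is orthogonal to every sample with $w^\top x>0$ and $x_1>0$. By (F2) there are at least $(\pi-\theta_0)n/(4\pi)\ge d$ such samples. Almost surely any $d$ samples are linearly independent, so $z=e_1$. Later steps remove only zero weights, and the parameters no longer move. ∎

### A.5 Proofs: Sharpness and Label Noise

Throughout the dense round, $w$ lies in the span of $w(0)$ and the samples. For $n<d$ this is a uniformly random subspace of dimension $n+1$. If $\Pi$ denotes the projection onto it, then
$$|w_1|\le\|\Pi e_1\|\,\|w\|.\tag{15}$$
Also $w\ne0$, because $(I-P)w$ is constant and almost surely nonzero.

**Proof of Theorem 2.5.** If $n\le\log d$, then (15) and (F3) give $w_1^2\le(\frac12+o(1))\kappa^2\|w\|^2$. By (4), another weight is larger.

Otherwise $n\le n^*/100$ implies $q\le\alpha^2\kappa/50$. Let $j\ge2$ maximize $|w_j(0)|$. This index is independent of $X$. With high probability, $\|Pe_1\|^2$, $\|Pe_j\|^2$ and $\|p(0)\|^2/\alpha^2$ are all at most $2q$.

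Apply (6) with $v=Pe_1$. Since $w-w(0)$ lies in the row space, each of $w_1$ and $w_j$ moves by at most
$$4q(\alpha+1/\alpha)\le12q/\alpha\le\alpha\kappa/4 .$$
Initially $|w_j(0)|=(1+o(1))\alpha\kappa$ and $|w_1(0)|=o(\alpha\kappa)$. Hence $|w_j|>|w_1|$ at the end. ∎

**Proof of Theorem 2.6.** Both methods fail if $a(0)<0$, so let $a(0)>0$. Let $F=\{i:u_i>0\}$ at the end of the dense round. By Lemma 2.2, $f_i=y_i>0$ on $F$. Put $M=\sup_ta$. As $n=o(\sqrt d)$ and $\alpha\to0$, (8) gives
$$\sup_t\|E(\chi r)\|=o(1),\qquad M\sup_t\|E\gamma\|=o(1),\qquad M\|u(0)\|=o(\sqrt n).$$

*Step 1: initially active samples stay active.* Fix $\eta>0$, and suppose $u_i(0)>0$ and $y_i\ge\eta$. By (7), $\dot u_i>0$ whenever $0<u_i\le y_i/(2M)$. So $u_i\ge\min\{u_i(0),y_i/(2M)\}$ at all times, and $i\in F$.

Define $\mu=\frac1n\sum_Fy_i\xi_i$ and $\nu=\frac1n\sum_Fy_i^2$. Apply the law of large numbers and let $\eta\to0$ slowly. For $\sigma=0$,
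$$\tfrac14-o(1)\le\mu=\nu\le\tfrac12+o(1).$$
In general $\nu\le\frac12+\sigma^2+o(1)$. Charging every possible negative contribution of the initially inactive samples, we also get
$$\mu\ge\tfrac12\mathbb E[\phi(y_1)\xi_1]-\tfrac12\mathbb E[\phi(y_1)\phi(-\xi_1)]-o(1)=\frac{\pi-\arctan\sigma-\sigma}{4\pi}-o(1).$$
The first expectation equals $\mathbb P(\xi_1>0,y_1>0)$ by Gaussian integration by parts, and the second equals $\sigma/(2\pi)$. The lower bound is positive for $\sigma\le2$. By Cauchy–Schwarz, $\nu$ is then bounded away from zero too.

*Step 2: the end point.* While $u_i<0$, the coefficient $\gamma_i$ is constant. Hence $u_i\ge-|u_i(0)|-2\sup_t\|E\gamma\|$ at all times. With (7), this gives $\|a\gamma-y\mathbf 1_F\|=o(\sqrt n)$ at the end of the round. Substituting into (3) and into $a^2=\|w\|^2$ yields
$$aw_1=aw_1(0)+q(\mu+o(1)),\qquad a^4=\alpha^2a^2+q(\nu+o(1)).\tag{16}$$
In particular $a\ge\alpha$, so $w_1(0)=o(\kappa a)$. By (4) and (15), $\max_{j\ge2}|w_j|=(1+o(1))\kappa a$.

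*Step 3: the mask.* Up to $o(1)$ changes in $\mu$, input 1 is kept exactly when $q\mu/\kappa>a^2$, and then $w_1>0$. By (16), $a^2$ is the positive root of $t^2-\alpha^2t=q(\nu+o(1))$. The condition is therefore
$$q>(1+o(1))\Big(\frac{\nu\kappa^2}{\mu^2}+\frac{\alpha^2\kappa}{\mu}\Big).$$
For $\sigma=0$ it reads $n>(1+o(1))\,n^*/\mu$, which gives the constants $2$ and $4$. For $0<\sigma\le2$, Step 1 shows that it holds once $n\ge C_\sigma n^*$.

*Step 4: the last round.* With high probability $A_\pm,B_+>0$. LRR starts with $a,w_1>0$ and succeeds by Theorem 2.1. IMP restarts from $(a(0),w_1(0))$, where $|w_1(0)|<a(0)$ almost surely. It succeeds exactly when $w_1(0)>0$ or $B_->0$.

For $\sigma=0$ we have $B_-=0$, so this event has probability $1/2$. For $\sigma>0$, the variable $B_-=\frac1n\sum_{\xi_i<0}\xi_i\zeta_i$ is symmetric, nonzero with high probability, and independent of $w(0)$. The probability of the event then tends to $3/4$. Multiplying by $\mathbb P(a(0)>0)=1/2$ gives the stated limits. ∎
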